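# From Compatible to Faithful Models: Refuting and Repairing the Correspondence between Fibred Networks and Fibred Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

El Harzli et al. (2025) state that a fibred neural network accepts its input exactly when a certain modal formula holds, in any fibred model compatible with the computation. We show that this statement is false, so it has no proof at full strength. A counterexample needs one proposition and two networks of width one. We also determine the exact scope of the statement: it holds only when nothing is fibred, or when all computations that have a compatible model return the same verdict. We then give a short proof of a corrected theorem. The correction keeps the modal translation and the order of quantifiers, removes the restrictions on the root architecture, and covers every computation that had a compatible model. It requires two further conditions on models, neither of which can be dropped.

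## 1 Introduction

A logical description of a neural network makes its behaviour available to formal reasoning. Such descriptions are known for several classes of Graph Neural Networks (GNNs), in terms of graded modal logic (Barceló et al., 2020) and of logics with Presburger quantifiers (Benedikt et al., 2024).

Fibring has been proposed as a general route to results of this kind. In logic, it combines Kripke models through jumps between their worlds (Gabbay, 1999). In neural computation, it lets one network choose the parameters of another and use the result (Garcez & Gabbay, 2004). The work closest to ours is that of El Harzli et al. (2025), who link the two notions through *compatible* models. Their main result, Theorem 4.5, asserts an exact correspondence, which they apply to GNNs, Graph Attention Networks (GATs) and Transformer encoders. We call the arXiv text of their paper *the source*, and all our statements about it refer to that text. We know of no other proof of the theorem and of no earlier correction.

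In this paper, (i) we refute the theorem; (ii) we characterize the cases in which its conclusion holds; (iii) we show that changing the formula cannot rescue it; and (iv) we prove it for a subclass of compatible models, which we call *faithful*. Result (iv) has a stronger hypothesis on models than the original statement and is not a proof of that statement. Its argument is short because the modal formula only inspects the leaves of the architecture, so no induction over network computations is needed. The valuation we place at the leaves borrows the idea of interchange interventions from interpretability research (Geiger et al., 2021).

Sections 2 and 3 fix the notation for networks. Section 4 contains the refutation and the corrected theorem, Section 5 draws the consequences for graph architectures, and Section 6 concludes.

## 2 Preliminaries

All vectors are rational and all dimensions are positive. A *neural architecture* fixes dimensions $d_0,\dots,d_L$ and an activation map $\sigma^\ell$ for each hidden layer. An *instance* $\mathcal N$ adds weights $\mathbf W^\ell$ and biases $\mathbf b^\ell$. On input $\mathbf x$ it computes the pre-activations

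$$\mathbf h^1=\mathbf W^1\mathbf x+\mathbf b^1,\qquad \mathbf h^{\ell+1}=\mathbf W^{\ell+1}\sigma^\ell(\mathbf h^\ell)+\mathbf b^{\ell+1},$$

and returns $\mathcal N(\mathbf x)=\mathbf h^L$. We write $\mathcal N^{>\ell}$ for the map that resumes this computation from a pre-activation at layer $\ell$. In particular, $\mathcal N^{>L}$ is the identity.

Every architecture has a *constant instance* with any prescribed output: set all weights to zero and use that output as the last bias.

## 3 Fibring Neural Networks

A *fibring architecture* is a finite tree $\mathcal F$ with root $u$ and a neural architecture at each node. Each edge carries a layer number of the parent, which we call its *level*, and a set of positions in that layer. Sibling edges of equal level have disjoint sets of positions. Throughout, the root has input dimension $n$ and output dimension $1$. The class $\mathscr F$ contains the architectures whose root has two linear layers and whose root edges all have the same level.

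A *fibred network* $\langle\mathcal N,\mathcal F,\tilde f\rangle$ adds a root instance $\mathcal N$ and a *fibring function* for each edge. This function maps a pre-activation of the parent to an instance and an input for the child.

The *run* on $\mathbf x\in\{0,1\}^n$ gives each node $v$ an instance $\mathcal N_v$ and an input $\mathbf y_v$, starting with $\mathcal N_u=\mathcal N$ and $\mathbf y_u=\mathbf x$. Let $v$ have children $v_1,\dots,v_k$ at levels $\ell_1\le\dots\le\ell_k$. Node $v$ starts evaluating $\mathcal N_v$ on $\mathbf y_v$ and does the following for $i=1,\dots,k$:

1. It advances to layer $\ell_i$ and passes the current pre-activation to the fibring function, obtaining $(\mathcal N_{v_i},\mathbf y_{v_i})$.
2. It runs $v_i$ recursively and writes the result into the positions named by the edge.
3. It continues from the resulting vector, denoted $\mathbf h_{v,i}$.

It then completes the evaluation and returns the output. Each fibring function is called exactly once. The run is *accepted* if the root returns a positive number, and *rejected* otherwise. We call this outcome its *verdict*.

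*Remark:* Step 3 follows the prose of the source. Its displayed recursion instead resumes from the previous child's input, which appears to be a misprint. Our explicit counterexamples have at most one child per node and are unaffected.

## 4 The correspondence between fibring logics and fibring networks

**Fibred modal logic (Gabbay, 1999):** Formulas are built from $p_1,\dots,p_n$ and $\top$ using $\neg$, $\wedge$ and an operator $\Box_c$ for each pair $c=(v,\ell)$ of a node and one of its layers.

A *fibred model* $\mathcal M$ consists of disjoint finite Kripke models $\mathbf m_c$, called *components*, and *jumps* $f_c$ sending worlds to worlds of $\mathbf m_c$. At a world of $\mathbf m_c$, the operator $\Box_c$ has its usual meaning. At any other world $w$, the formula $\Box_c\theta$ holds iff it holds at $f_c(w)$. We identify the valuation of a world with a vector in $\{0,1\}^n$.

Satisfaction never uses $f_c$ on $\mathbf m_c$ itself. Our results hold whether or not $f_c$ is required to be the identity there.

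**Compatible models and the claimed equivalence:**

**Definition 4.1** (source, Definitions 4.1 and 4.2). A fibred model is *compatible* with a run on $\mathbf x$ if there are injective labellings $\pi_c$ of the worlds of each $\mathbf m_c$ by vectors, such that $w_u=\pi_{u,1}^{-1}(\mathbf x)$ exists and the following hold. Here $w_{v'}=f_{v',1}(w_v)$ for each edge $(v,v')$.

- **(C0)** The label of each world of $\mathbf m_{u,1}$ is its valuation.
- **(C1)** Two worlds of $\mathbf m_{v,\ell}$ are related iff their labels have the same image under $\mathcal N_v$ (for $\ell=1$) or under $\mathcal N_v^{>\ell}$ (for $\ell>1$).
- **(C2)** If $v$ has children $v_1,\dots,v_k$ at levels $\ell_1\le\dots\le\ell_k$, then for each $i$:
  1. $w_{v_i}$ has label $\mathbf y_{v_i}$;
  2. $f_{v,\ell_i}(w_v)$ has label $\mathbf h_{v,i}$;
  3. $w_{v_i}$ and $f_{v,\ell_k}(w_v)$ have the same valuation.

The source writes $\mathcal N_v^{\ell\uparrow}$ for both maps in (C1). It also quantifies over the instances $\mathcal N_v$, but its conditions force them, from the root downwards, to be those of the run.

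**Definition 4.2** (source, Definition 4.4). Let $l_v$ be the largest level of an edge leaving $v$, with $l_v=1$ for a leaf. For a propositional formula $\varphi$, put $\psi_v=\varphi$ if $v$ is a leaf, and otherwise

$$\psi_v=\bigwedge_{v'\text{ child of }v}\Box_{v',l_{v'}}\,\psi_{v'}.$$

Finally, put $\psi(\varphi,\mathcal F)=\psi_u$.

The equivalence at issue is

$$\mathcal M,w_u\models\psi(\varphi,\mathcal F)\quad\text{iff}\quad\langle\mathcal N,\mathcal F,\tilde f\rangle\text{ accepts }\mathbf x.\tag{E}$$

**Claim** (source, Theorem 4.5). *For each $\mathcal F\in\mathscr F$ and each root instance $\mathcal N$, some propositional $\varphi$ satisfies (E) for all $\mathbf x$, all $\tilde f$ and all compatible $\mathcal M$.*

**Failure of the claim:**

**Proposition 4.3.** *The Claim is false.*

*Proof.* Let $n=1$, and let $\mathcal F$ be a single edge $(u,v)$ with position set $\{1\}$. Its level may be either $1$ or $2$. Both nodes have two linear layers of width one, so $\mathcal F\in\mathscr F$.

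Let both layers of $\mathcal N$ be the identity. Put $\tilde f(t)=(\mathcal K_t,t)$, where the first layer of $\mathcal K_t$ is the identity and the second is $z\mapsto 0z+t$. On input $x$ we get $\mathbf y_v=\mathbf h_{u,1}=x$, and the output is $x$. Thus $1$ is accepted and $0$ is rejected.

Give each component two worlds, labelled $0$ and $1$, with $p_1$ true only at the second. Let all jumps preserve labels, and define the relations by (C1). They do not depend on $x$, and the relation of $\mathbf m_{v,1}$ is universal because $\mathcal K_x$ is constant. Condition (C0) holds by construction. Every world mentioned in (C2) has label $x$ and valuation $x$, so (C2) holds too. This model is therefore compatible with both runs.

At either world of $\mathbf m_{u,1}$, the formula $\psi(\varphi,\mathcal F)=\Box_{v,1}\varphi$ says that $\varphi$ holds at both worlds of $\mathbf m_{v,1}$. Its truth value is thus the same for both inputs, whatever $\varphi$ is. This contradicts (E). ∎

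The example works whether or not $\mathcal N^{\ell\uparrow}$ is read as applying layer $\ell$ itself. Moreover, the components it uses are those produced by the source's own construction, in the proof of its Proposition 4.3. The gap in the source's argument is in the induction step. The hypothesis is applied there to subtrees, but (C0) is unavailable at their roots, and $\varphi$ was defined from a different instance.

All our remaining results about $\psi$ come from unfolding its boxes. In a compatible model, put $T_u=\{w_u\}$. For each edge $(v,v')$, let $T_{v'}$ be the set of worlds related to $f_{v',l_{v'}}(t)$ for some $t\in T_v$.

**Proposition 4.4.** *Every $T_v$ is non-empty. Moreover, $\mathcal M,w_u\models\psi(\varphi,\mathcal F)$ iff $\varphi$ holds throughout $T_v$ for every leaf $v$.*

*Proof.* The relations are reflexive by (C1), which gives non-emptiness. If $v$ is not a leaf, the semantics of the boxes says that $\psi_v$ holds throughout $T_v$ iff $\psi_{v'}$ holds throughout $T_{v'}$ for every child $v'$. Apply this from the root downwards. ∎

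**Theorem 4.5.** *Fix a fibring architecture $\mathcal F$ and a root instance $\mathcal N$. Some propositional $\varphi$ satisfies (E) for all runs and all compatible models iff*

1. *$\mathcal F$ has no edge, or*
2. *all runs that have a compatible model have the same verdict.*

*Proof idea.* A leaf can be made constant without affecting the verdict. Its box then ranges over any world we choose to add.

*Proof.* For a scalar map $r$, let $\chi[r]$ be a disjunctive normal form true at exactly those $\mathbf z\in\{0,1\}^n$ for which $r(\mathbf z)$ is defined and positive. In case 1, $\chi[\mathcal N]$ works by (C0), as in the base case of the source. In case 2, either $\top$ or $\neg\top$ works by Proposition 4.4.

Now suppose that neither case holds but some $\varphi$ works. Some rejected run has a compatible model, so by Proposition 4.4 some valuation $\mathbf a$ falsifies $\varphi$.

Take an accepted run with a compatible model, and a leaf $v\ne u$. Let $\mathcal K$ be a constant instance at $v$ with output $\mathcal N_v(\mathbf y_v)$. Replace the fibring function into $v$ by the constant function with value $(\mathcal K,\mathbf y_v)$. Every node keeps its input, its spliced vectors and its output, so the new run is accepted.

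Add to $\mathbf m_{v,1}$ a world $s$ with valuation $\mathbf a$, an unused label and arbitrary jumps to other components. Redefine the relations of the components of $v$ by (C1), using $\mathcal K$. Conditions (C0) and (C2) involve neither $s$ nor any relation, so the new model is compatible with the new run.

The relation of $\mathbf m_{v,1}$ is now universal, and hence $s\in T_v$. By Proposition 4.4, $\psi(\varphi,\mathcal F)$ fails at $w_u$, contradicting (E). ∎

One might hope to replace $\psi$ by a better formula. Call $\mathcal F$ *separated* if no edge has level $1$ and sibling edges have distinct levels.

**Proposition 4.6.** *If $\mathcal F$ is separated, then for each $\mathbf x$ a single model is compatible with every run on $\mathbf x$, with the same world $w_u$.*

*Proof.* Give each component one reflexive world with valuation $\mathbf x$. This determines the jumps. Given a run, label the world of $\mathbf m_{v,1}$ by $\mathbf y_v$, the world of $\mathbf m_{v,\ell_i}$ by $\mathbf h_{v,i}$, and all other worlds by zero vectors. By separation, no world receives two labels. Conditions (C0)–(C2) are immediate. ∎

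For example, let $\mathcal F_0\in\mathscr F$ consist of one edge $(u,v)$ of level $2$, whose child overwrites the output of the root. Constant children with outputs $0$ and $1$ give opposite verdicts and share a compatible pointed model. For $\mathcal F_0$, therefore, **no formula of the fibred language** can take the place of $\psi(\varphi,\mathcal F_0)$ in the Claim. To keep its quantifiers over runs, we must change the class of models.

**Equivalence over faithful models:** Define the *read-out formula*, which depends only on $\mathcal F$ and $\mathcal N$, by

$$\varphi_{\mathcal N}=\begin{cases}\chi[\mathcal N]&\text{if $\mathcal F$ has no edge,}\\ \chi[\mathcal N^{>1}]&\text{if $\mathcal F$ has an edge and } l_u=1,\\ p_1&\text{if } l_u>1.\end{cases}$$

To *patch* a leaf $v\neq u$ with a vector $\mathbf z$ is to repeat the run with $v$ returning $\mathcal N_v(\mathbf z)$ instead of $\mathcal N_v(\mathbf y_v)$.

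**Definition 4.7.** A compatible model is *faithful* if its labellings can be chosen so that, in addition, every leaf $v\ne u$ satisfies:

- **(C3)** $\varphi_{\mathcal N}$ holds at a world $s$ of $\mathbf m_{v,1}$ iff patching $v$ with $\pi_{v,1}(s)$ leads to acceptance.
- **(C4)** If the parent $q$ of $v$ is not the root, then $f_{v,1}$ sends every world of $\mathbf m_{q,l_q}$ to $w_v$.

Condition (C3) gives a meaning to the valuations that $\psi$ reads. Condition (C4) extends (C2.1) to the jumps into leaves that $\psi$ actually takes.

**Theorem 4.8.** *Let $\mathcal F$ be any fibring architecture, not necessarily in $\mathscr F$. Let $\mathcal N$ be a root instance and put $\varphi=\varphi_{\mathcal N}$. For all $\mathbf x\in\{0,1\}^n$ and all $\tilde f$:*

1. *(E) holds in every faithful model of the run;*
2. *if the run has a compatible model, then it has a faithful one.*

*Proof idea.* The formula reaches only those leaf inputs that give the same leaf output as the actual input. Patching with such an input changes nothing.

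*Proof.* If $\mathcal F$ has no edge, every compatible model is faithful and (E) follows from (C0). Assume that it has an edge.

*Equivalence.* Let $v$ be a leaf with parent $q$. The jump $f_{v,1}$ sends all of $T_q$ to $w_v$, by the definition of $w_v$ if $q=u$ and by (C4) otherwise. Each $s\in T_v$ is therefore related to $w_v$, so (C1) and (C2.1) give

$$\mathcal N_v(\pi_{v,1}(s))=\mathcal N_v(\mathbf y_v).$$

Patching $v$ with $\pi_{v,1}(s)$ thus preserves the verdict. By (C3), $\varphi$ holds at $s$ iff the run is accepted. Proposition 4.4 now gives (E).

*Existence.* Start from a compatible model. We choose a valuation $\mathbf a$ that satisfies $\varphi$ iff the run is accepted.

- If $l_u>1$, take the all-ones vector for an accepted run and the zero vector for a rejected one.
- If $l_u=1$, take the last spliced vector $\mathbf h_{u,k}$ of the root. It lies in $\{0,1\}^n$ by (C0) and (C2.2), and the output of the run is $\mathcal N^{>1}(\mathbf h_{u,k})$.

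Give valuation $\mathbf a$ to every world outside $\mathbf m_{u,1}$. For each leaf $v$, restrict $\mathbf m_{v,1}$ to the single world $w_v$ and redirect $f_{v,1}$ to it.

These changes preserve (C0), (C1), (C2.1) and (C2.2). Both worlds compared in (C2.3) now have valuation $\mathbf a$. Indeed, the only such world that can lie in $\mathbf m_{u,1}$ is the one labelled $\mathbf h_{u,k}=\mathbf a$ when $l_u=1$, and (C0) applies to it. Condition (C3) concerns only $w_v$, where it holds by the choice of $\mathbf a$. Condition (C4) holds because $w_v$ is the only possible target. ∎

**Neither condition can be dropped:** The model of Proposition 4.3 satisfies (C4) vacuously, so (C4) alone does not suffice.

For (C3) alone, take a path $u\to q\to v$. Each node has two linear layers of width one, and both edges have level $2$ and position set $\{1\}$. Let every layer of every instance be the identity, and let the fibring functions pass their argument on as the child's input. The network outputs $x$, and $\varphi_{\mathcal N}=p_1$.

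Use two-world components as in Proposition 4.3, now with equality as every relation. Let the jump from $\mathbf m_{q,2}$ to $\mathbf m_{v,1}$ swap the labels, and let all other jumps preserve them. Condition (C2) does not mention the swapping jump, and patching $v$ with $z$ gives output $z$. Hence (C0)–(C3) hold. Yet $\Box_{q,2}\Box_{v,1}p_1$ is true exactly on the rejected input $0$.

*Remark:* Some runs have no compatible model, since (C2.2) forces siblings of equal level to produce equal spliced vectors. However, any fibred network can be made separated without changing its outputs. At each node, prepend an identity layer. Then follow each layer carrying $j>1$ edges by $j-1$ identity layers, attach one edge to each of these $j$ layers in order, and postpone the activation to the last. Proposition 4.6 and Theorem 4.8 then give a faithful model for every input.

## 5 Application to non-uniform expressiveness of GNNs, GATs and Transformer encoders

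Fix a GNN or GAT with scalar output, a graph and a vertex $a$. Let $g(\boldsymbol x)$ be the output at $a$ under the Boolean feature assignment $\boldsymbol x$, and let $\mathbf x_a$ be the feature vector of $a$. For a Transformer encoder, fix the sequence length and a position $a$, and let $\boldsymbol x$ list the token vectors before positional encoding.

A *representation* of $g$ consists of $\mathcal F$, $\mathcal N$ and a family $(\tilde f_{\boldsymbol x})$ such that $\langle\mathcal N,\mathcal F,\tilde f_{\boldsymbol x}\rangle$ outputs $g(\boldsymbol x)$ on $\mathbf x_a$.

**Theorem 5.1.** *The function $g$ has a representation in which every run has a faithful model. For any representation, any $\boldsymbol x$ and any faithful model of the corresponding run, $\psi(\varphi_{\mathcal N},\mathcal F)$ holds at $w_u$ iff $g(\boldsymbol x)>0$.*

*Proof.* Take $\mathcal F_0$ with any root instance. Let $\tilde f_{\boldsymbol x}$ always return the zero input and a constant instance with output $g(\boldsymbol x)$. This is a representation, and faithful models exist by Proposition 4.6 and Theorem 4.8(2). The second assertion is Theorem 4.8(1). ∎

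This proves Theorem 5.1 of the source as stated, and its Theorem 5.2 with "faithful" in place of "compatible". The construction uses no property of $g$, because the fibring functions may depend on all of $\boldsymbol x$.

For this representation the replacement is necessary. By Proposition 4.6, no formula works over all compatible models once two assignments that agree at $a$ have different verdicts. We make no claim about all compatible models of the particular representation that the source builds by unravelling.

## 6 Discussion, Conclusion and Future Work

The correspondence over all compatible models holds only in the degenerate cases of Theorem 4.5. Compatibility records the computation in the labels of worlds, and outside the root's input component a formula has no direct access to those labels.

Faithful models restore the correspondence by recording verdicts in the valuations at the leaves. This is a strong requirement, but some form of it is forced by $\psi$. For a single edge with an injective leaf instance we have $T_v=\{w_v\}$, so (E) says precisely that the truth value of $\varphi$ at $w_v$ is the verdict. Theorem 4.8 is therefore a representation result, in which the model carries the information about the computation. It gives no bound on the expressive power of a neural architecture. Obtaining such bounds through fibring would require restricted fibring functions and models defined from the input alone, which we leave open.

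## References

P. Barceló, E. V. Kostylev, M. Monet, J. Pérez, J. L. Reutter and J. P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.

M. Benedikt, C.-H. Lu, B. Motik and T. Tan. Decidability of graph neural networks via logical characterizations. *ICALP*, 2024.

O. El Harzli, B. Cuenca Grau, A. d'Avila Garcez, I. Horrocks and T. R. Besold. From neural networks to logical theories: The correspondence between fibring modal logics and fibring neural networks. arXiv:2509.23912, 2025. Conference version at *ICLR*, 2026.

D. M. Gabbay. *Fibring Logics*. Clarendon Press, 1999.

A. S. d'Avila Garcez and D. M. Gabbay. Fibring neural networks. *AAAI*, pp. 342–347, 2004.

A. Geiger, H. Lu, T. Icard and C. Potts. Causal abstractions of neural networks. *NeurIPS*, 2021. arXiv:2106.02997.
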